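\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of the Efficiency of GMM in Models with Nonignorable Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Ai, Linton and Zhang (2018) that two-step GMM with a growing number $K$ of moments is semiparametrically efficient under nonignorable nonresponse. One identity reduces all the estimators involved to an estimating equation of fixed dimension. The only probabilistic tools are the inequalities of Markov and Chebyshev, the ordinary law of large numbers and the i.i.d.\ central limit theorem. The propensity score is assumed to be correctly parameterized, smooth in its parameter, bounded away from zero and one, and identified with a nonsingular Jacobian. The target variable needs a finite positive variance. The basis must be well conditioned and dense in mean square, and its supremum norm $\zeta(K)$ must satisfy $\zeta(K)^2K/N\to0$. This covers the original setting, where $\zeta(K)\le CK$ and $K=o(N^{1/3})$. An example shows that the restriction on $\zeta(K)$ cannot be omitted.
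\end{abstract}

\section{Introduction}

The probability that an outcome is recorded often depends on the outcome itself. A common remedy is to model this probability parametrically and to leave the distribution of the outcome and covariates unrestricted. Morikawa and Kim (2016) obtain the efficiency bound for this model and attain it by estimating the efficient score. Ai, Linton and Zhang (2018, hereafter ALZ) observe that the model implies one conditional and one unconditional moment restriction. Their main theorem says that the two-step GMM estimator of Hansen (1982) attains the bound when the number of instruments grows at a rate $K=o(N^{1/3})$.

ALZ reach this conclusion in four stages: a rate for the first step estimator, normality of an infeasible estimator, convergence of its variance to the bound, and equivalence of the feasible and infeasible estimators. The proofs are in a separate supplement, which we have not seen. Ai and Shan (2025) follow a similar sequence in a model of causal inference. The closest general result is that of Donald, Imbens and Newey (2003), who treat a purely conditional restriction under $\zeta(K)^2K/N\to0$ and fourth moment conditions. They prove uniform convergence of a criterion of growing dimension, compare the estimated Jacobian and weighting matrix with intermediate matrices that depend on the covariates, and then find the limits of the products in the expanded first-order condition.

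We prove the theorem of ALZ by a shorter route. Let $\bar g(\beta)$ be the vector of sample moments and let $\tilde\beta$ minimize $\bar g^\top\widehat W^{-1}\bar g$. Let $\widetilde B$ be the Jacobian of $\bar g$ at $\tilde\beta$. The first-order condition says that, for \emph{every} matrix $b$,
\begin{equation}\label{key}
b^\top\bar g(\tilde\beta)=(\widehat Wb-\widetilde B)^\top\lambda,
\qquad \lambda:=\widehat W^{-1}\bar g(\tilde\beta).
\end{equation}
The vector $\lambda$ is small because $\tilde\beta$ is a minimizer. We choose the nonrandom $b$ that solves the population version of $\widehat Wb=\widetilde B$, so that the other factor is small too. Then $\tilde\beta$ approximately solves an exactly identified equation of fixed dimension with nonrandom instruments.

This needs no preliminary rate for $\tilde\beta$, no expansion of $\widehat W^{-1}$ and no conditioning on the sample of covariates. It treats the first step, infeasible and feasible estimators at once. Moreover, the last coordinate of $\lambda$ is exactly zero, which is why two moments of the target variable suffice. We check consistency one fixed instrument at a time, so no uniform law of large numbers is used. We identify the influence function before taking limits, so no central limit theorem for triangular arrays is used.

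Several ingredients are borrowed. The auxiliary vector $\lambda$ appears in Newey and Smith (2004), where the number of moments is fixed. The covering argument for consistency is that of Wald (1949). Reaching the bound by adding moments goes back to Chamberlain (1987), and its interpretation as least squares approximation of a score is found in Newey (2004) and Carrasco and Florens (2014). The conditions on the basis, and the second moment bounds for sample matrices, are of the kind used by Newey (1997) and Donald, Imbens and Newey (2003). Our contribution is to assemble them around \eqref{key}.

Section 2 sets out the model and the estimators. Sections 3 and 4 state the results, numbered as in ALZ, and Section 5 comments on their scope. The Appendix contains the assumptions (Section \ref{sec:ass}), the entire proof (Section \ref{sec:proof}), and two complements that the proof does not use.

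\section{Basic Framework and Estimation}

Let $Z=(X^\top,Y)^\top$. The covariates $X$ and the indicator $T\in\{0,1\}$ are always observed, and $Y$ is observed when $T=1$. The following two conditions are in force throughout.

\medskip\noindent
\textbf{Assumption 2.1.} $\mathbb P(T=1\mid Z)=\pi(Z;\gamma_0)$ and $\theta_0=\E[U(Z)]$, where $\pi$ and $U$ are known functions.

\medskip\noindent
\textbf{Assumption 2.2.} The sets $\Gamma\subset\mathbb R^p$ and $\Theta\subset\mathbb R$ are compact and contain $\gamma_0$ and $\theta_0$ in their interiors. If $\gamma\in\Gamma$ and $\E[1-T/\pi(Z;\gamma)\mid X]=0$ almost surely, then $\gamma=\gamma_0$.

\medskip
Write $\beta=(\gamma^\top,\theta)^\top$ and $U=U(Z)$, and let $u=u_K(X)$ be a vector of $K$ basis functions. Define
\[
\rho(\gamma)=1-\frac{T}{\pi(Z;\gamma)},\qquad
h(\beta)=\theta-\frac{TU}{\pi(Z;\gamma)},\qquad
g(\beta)=\begin{pmatrix}\rho(\gamma)u\\ h(\beta)\end{pmatrix}.
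\]
An omitted parameter is set to its true value. We write $\nabla$ for the Jacobian in $\beta$, $\nabla_\gamma$ for the column gradient in $\gamma$, and $\EN$ for the average over a sample of size $N$. Put
\[
B=\E[\nabla g],\qquad D=\E[gg^\top],\qquad V_K=(B^\top D^{-1}B)^{-1}.
\]

The \emph{GMM estimator based on $\widehat W$} is any measurable minimizer over $\Gamma\times\Theta$ of
\[
\EN[g(\beta)]^\top\,\widehat W^{-1}\,\EN[g(\beta)].
\]
It is defined arbitrarily when $\widehat W$ is singular. ALZ consider three such estimators:
\begin{itemize}
\item the first step estimator $\check\beta$, based on $\widehat W_0=\operatorname{diag}(\EN[uu^\top],1)$;
\item the infeasible estimator $\bar\beta$, based on $D$;
\item the two-step estimator $\hat\beta$, based on $\widehat D=\EN[g(\check\beta)g(\check\beta)^\top]$.
\end{itemize}

To describe the efficiency bound, let $S_0=-\nabla_\gamma\pi/(1-\pi)$ and
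\[
m=\frac{\E[\rho^2S_0\mid X]}{\E[\rho^2\mid X]},\qquad
R=\frac{\E[\rho^2U\mid X]}{\E[\rho^2\mid X]},\qquad
S(\beta)=\begin{pmatrix}S_1(\beta)\\S_2(\beta)\end{pmatrix}
=\begin{pmatrix}m\rho(\gamma)\\h(\beta)-R\rho(\gamma)\end{pmatrix}.
\]
These agree with the functions of the same names in ALZ, because $\E[\rho^2\mid Z]=(1-\pi)/\pi$. The bound is
\begin{equation}\label{bound}
V_{eff}=J^{-1}\Omega\,(J^{-1})^\top,\qquad J=\E[\nabla S],\quad \Omega=\E[SS^\top].
\end{equation}
Section \ref{sec:bound} verifies this directly and notes a misprint in the formula quoted by ALZ.

\section{Asymptotic Theory}

Assumptions \ref{a:iid}--\ref{a:zeta} are listed in Section \ref{sec:ass}, where we compare them with those of ALZ. We start with the rate of the first step.

\begin{theorem}\label{t1}
Under Assumptions 2.1--2.2 and \ref{a:iid}--\ref{a:zeta}, $\check\beta-\beta_0=O_p(N^{-1/2})$.
\end{theorem}

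The next two results concern the infeasible estimator. They do not restrict the supremum norm of the basis.

\begin{theorem}\label{t2}
Under Assumptions 2.1--2.2 and \ref{a:iid}--\ref{a:K},
\[
V_K^{-1/2}\sqrt N(\bar\beta-\beta_0)\to N(0,I_{p+1})\quad\text{in distribution.}
\]
\end{theorem}

\begin{theorem}\label{t3}
Under Assumptions 2.1--2.2 and \ref{a:iid}--\ref{a:basis}, $V_K\to V_{eff}$ as $K\to\infty$.
\end{theorem}

The main result is that the two-step estimator is efficient.

\begin{theorem}\label{t4}
Under Assumptions 2.1--2.2 and \ref{a:iid}--\ref{a:zeta}, $\sqrt N(\hat\beta-\bar\beta)=o_p(1)$, and
\begin{equation}\label{main}
\sqrt N(\hat\beta-\beta_0)=-J^{-1}\sqrt N\,\EN[S]+o_p(1)\to N(0,V_{eff})\quad\text{in distribution.}
\end{equation}
\end{theorem}

\section{Variance Estimation}

Let $\widehat V_K=(\widehat B^\top\widehat D^{-1}\widehat B)^{-1}$ with $\widehat B=\EN[\nabla g(\hat\beta)]$. The matrix $\widehat B$ printed in ALZ lacks the factor $T/\pi(Z;\hat\gamma)$ in its first $p$ columns, and so involves unobserved outcomes. Our result covers both versions.

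\begin{theorem}\label{t5}
Under Assumptions 2.1--2.2 and \ref{a:iid}--\ref{a:zeta}, $\widehat V_K-V_K\to0$ in probability for either version of $\widehat B$.
\end{theorem}

\section{Discussion}

The proof uses no smoothness in the covariates, no compactness of their support and no rate of approximation. Every instrument gives a valid moment, so approximation error affects only the variance, and it is enough that this error tends to zero. For bases with $\zeta(K)\le C\sqrt K$, the theorems allow $K=o(N^{1/2})$. As in ALZ, they concern a nonrandom sequence $K$ and a correctly specified propensity score.

\section{Appendix}

\subsection{Assumptions}\label{sec:ass}

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The letter $C$ denotes positive constants that do not depend on $K$ or $N$. A sequence of symmetric matrices is \emph{well conditioned} if its eigenvalues eventually lie in an interval $[1/C,C]$. We write $L^2(X)$ for the square integrable functions of $X$.

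\begin{assumption}\label{a:iid}
The $(T_i,Z_i)$ are i.i.d., and $0<\Var(U)<\infty$.
\end{assumption}

\begin{assumption}\label{a:pi}
$0<\underline c\le\pi(z;\gamma)\le\bar c<1$ for all $z$ and all $\gamma\in\Gamma$. The first two derivatives of $\pi$ in $\gamma$ are continuous in $\gamma$ and uniformly bounded.
\end{assumption}

\begin{assumption}\label{a:J}
$J$ is nonsingular.
\end{assumption}

\begin{assumption}\label{a:basis}
$\E[uu^\top]$ is well conditioned. For each $a\in L^2(X)$ there are $v_K\in\mathbb R^K$ with $\E(a-v_K^\top u)^2\to0$ as $K\to\infty$.
\end{assumption}

\begin{assumption}\label{a:K}
$K\to\infty$ and $K^2/N\to0$.
\end{assumption}

\begin{assumption}\label{a:zeta}
$\zeta(K)^2K/N\to0$, where $\zeta(K)$ is the supremum of $\|u_K(x)\|$ over the support of $X$.
\end{assumption}

These conditions follow from Assumptions 4--8 of ALZ together with three requirements that their paper leaves unnumbered. The first is $0<\Var(U)<\infty$, without which their $D$ or their $\Omega^{-1}$ does not exist. The second is the spanning property in their Section 2, which we read in the mean square sense. The third is the bound $\zeta(K)\le CK$, stated for power series in their Section 8.2. With their condition $K^3/N\to0$ it gives Assumption \ref{a:zeta}. Section \ref{sec:u} shows that the main theorem is false without a restriction of this kind.

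ALZ impose the rank condition, our Assumption \ref{a:J}, only in Theorems \ref{t3}--\ref{t5}. Section \ref{sec:u} also shows that it is implicit in their Theorem \ref{t2} and cannot be dropped from Theorem \ref{t1}.

\subsection{Proofs of Theorems \ref{t1}--\ref{t5}}\label{sec:proof}

The first lemma is a population calculation. Put $s=J^\top\Omega^{-1}S$ and $s_K=B^\top D^{-1}g$.

\begin{lemma}\label{l1}
Under Assumptions 2.1--2.2 and \ref{a:iid}--\ref{a:basis}, $\E\|s_K-s\|^2\to0$ and $V_K\to V_{eff}$. The matrices $D$ and $B^\top B$ are well conditioned.
\end{lemma}

\begin{proof}
We have $h=\theta_0-U+\rho U$ and
\[
\E[\rho\mid Z]=0,\qquad
\E[\rho^2\mid Z]=\frac{1-\pi}{\pi}\in[1/C,C],\qquad
\E[\nabla_\gamma\rho\mid Z]=-\E[\rho^2\mid Z]\,S_0 .
\]
In particular $m$ is bounded and $R\in L^2(X)$. For $a\in L^2(X)$ and $c\in\mathbb R$,
\[
\E(a\rho+ch)^2=c^2\Var(U)+\E[\rho^2(a+cU)^2].
\]
This lies between two positive constant multiples of $\E a^2+c^2$. Taking $a=v^\top u$ shows that $D$ is well conditioned. Taking $a=-R$ and $c=1$ shows that $\omega:=\E S_2^2>0$.

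By the definitions of $m$ and $R$, every $a\in L^2(X)$ satisfies
\begin{equation}\label{orth}
\E[a\rho S_1]=\E[a\rho^2S_0]=-\E[a\nabla_\gamma\rho],\qquad
\E[a\rho S_2]=\E[a\rho^2(U-R)]=0 .
\end{equation}
Apply this to the components of $m$. With $\Omega_1=\E[S_1S_1^\top]$ and $q=\E[(U-R)\nabla_\gamma\rho]$, we get
\begin{equation}\label{blocks}
\Omega=\begin{pmatrix}\Omega_1&0\\0&\omega\end{pmatrix},\qquad
J=\begin{pmatrix}-\Omega_1&0\\q^\top&1\end{pmatrix},\qquad
s=\begin{pmatrix}-S_1\\0\end{pmatrix}+\frac{S_2}{\omega}\begin{pmatrix}q\\1\end{pmatrix},
\end{equation}
where $\Omega$ is invertible because $J$ is. Hence $\E[\psi s^\top]=\E[\nabla\psi]$ holds for $\psi=a\rho$ and for $\psi=S_2$, and therefore for $h=S_2+R\rho$. It follows that $B=\E[gs^\top]$. In other words, $s_K$ is the least squares projection of $s$ on $g$.

Each component of $s$ has the form $a\rho+ch$. Its mean squared distance from $(v_K^\top,c)g$ is at most $C\,\E(a-v_K^\top u)^2\to0$. Thus $\E\|s_K-s\|^2\to0$, and
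\[
B^\top D^{-1}B=\E[s_Ks_K^\top]\to\E[ss^\top]=V_{eff}^{-1}.
\]
Since $D$ is well conditioned, so is $B^\top B$.
\end{proof}

This proves Theorem \ref{t3}. For sample averages we use Chebyshev's inequality in the form
\begin{equation}\label{cheb}
\|\EN f-\E f\|=O_p\Big(\sqrt{\E\|f\|^2/N}\Big),
\end{equation}
where the vector or matrix $f$ may change with $N$.

For a matrix $A$ with $K+1$ rows, let $A_\circ$ denote its first $K$ rows. For nonrandom $A$, put
\[
F_A=\|A_\circ^\top u\|+\|A\|(1+|U|),\qquad\text{so that}\qquad \E F_A^2\le C\|A\|^2 .
\]
On a fixed ball around $\beta_0$, the function $A^\top g(\beta)$ and its first two derivatives are bounded in norm by $CF_A$. For the identity matrix, $\E F_I^2\le CK$. Hence \eqref{cheb} and the mean value inequality give, for any consistent $\tilde\beta$,
\begin{equation}\label{rates}
\|\EN g\|=O_p\big(\sqrt{K/N}\big),\qquad
\|\EN\nabla g(\tilde\beta)-B\|=O_p\big(\sqrt K\big)\big(N^{-1/2}+\|\tilde\beta-\beta_0\|\big).
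\end{equation}

\begin{lemma}\label{l2}
Let Assumptions 2.1--2.2 and \ref{a:iid}--\ref{a:K} hold. Let $W$ be nonrandom and well conditioned, and put $b=W^{-1}B$. Let $\widehat W$ be symmetric with
\begin{equation}\label{close}
\|\widehat W-W\|=o_p(1),\qquad \|(\widehat W-W)_\circ\,b\|=o_p(K^{-1/2}).
\end{equation}
Then the GMM estimator $\tilde\beta$ based on $\widehat W$ satisfies
\[
\sqrt N(\tilde\beta-\beta_0)=-(b^\top B)^{-1}\sqrt N\,\EN[b^\top g]+o_p(1)=O_p(1).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l1}, $\|b\|=O(1)$ and $b^\top B$ is well conditioned. With probability tending to one, the eigenvalues of $\widehat W$ lie in $[1/C,C]$. Put $\lambda=\widehat W^{-1}\EN g(\tilde\beta)$. Comparing the criterion at $\tilde\beta$ and at $\beta_0$ gives
\begin{equation}\label{small}
\|\EN g(\tilde\beta)\|+\|\lambda\|\le C\|\EN g\|=O_p\big(\sqrt{K/N}\big).
\end{equation}

\emph{Consistency.} Fix $\beta_1\ne\beta_0$. Some function $\psi(\beta)=a\rho(\gamma)+ch(\beta)$ has $\E\psi(\beta_1)>0$: take $(a,c)=(\E[\rho(\gamma_1)\mid X],0)$ if $\gamma_1\ne\gamma_0$, and $(a,c)=(0,\theta_1-\theta_0)$ otherwise. By dominated convergence, $\beta_1$ has an open neighborhood $\mathcal N$ in $\Gamma\times\Theta$ with $\E\inf_{\mathcal N}\psi>0$. The vectors $v_K$ that approximate $a$ are bounded, since $\E[uu^\top]$ is well conditioned. On the event $\tilde\beta\in\mathcal N$,
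\[
\EN\inf_{\mathcal N}\psi\le\EN\psi(\tilde\beta)
\le(\|v_K\|+|c|)\,\|\EN g(\tilde\beta)\|+C\,\EN|a-v_K^\top u| .
\]
The left side has a positive limit by the law of large numbers, and the right side is $o_p(1)$. So $\mathbb P(\tilde\beta\in\mathcal N)\to0$. For each $\epsilon>0$, finitely many such neighborhoods cover $\{\beta\in\Gamma\times\Theta:\|\beta-\beta_0\|\ge\epsilon\}$. Hence $\Delta:=\tilde\beta-\beta_0=o_p(1)$.

\emph{Reduction to $p+1$ equations.} With probability tending to one, $\tilde\beta$ is interior. Then $\widetilde B^\top\lambda=0$, where $\widetilde B=\EN\nabla g(\tilde\beta)$. The last column of $\widetilde B$ is $(0,\dots,0,1)^\top$, so $\lambda_{K+1}=0$. Since $Wb=B$,
\[
\EN[b^\top g(\tilde\beta)]=(\widehat Wb-\widetilde B)^\top\lambda
=\big\{(\widehat W-W)_\circ\,b-(\widetilde B-B)_\circ\big\}^\top\lambda_\circ .
\]
Put $r=N^{-1/2}+\|\Delta\|$. By \eqref{rates}--\eqref{small} and $K^2/N\to0$, the norm of the right side is at most
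\[
\big\{o_p(K^{-1/2})+O_p\big(\sqrt K\big)\,r\big\}\,O_p\big(\sqrt{K/N}\big)=o_p(1)\,r .
\]

\emph{Expansion.} Since $\E F_b^2=O(1)$, Taylor's theorem and \eqref{cheb} give
\[
\EN[b^\top g(\tilde\beta)]=\EN[b^\top g]+\{b^\top B+o_p(1)\}\Delta,\qquad
\EN[b^\top g]=O_p(N^{-1/2}).
\]
Therefore $\Delta=-(b^\top B)^{-1}\EN[b^\top g]+o_p(1)\,r$. Taking norms gives $r=O_p(N^{-1/2})$, and the lemma follows.
\end{proof}

It remains to check \eqref{close} for the estimated matrices. Let $w$ be either $(u^\top,0)^\top$ or $g$. For nonrandom $A$ we have $\|w_\circ w^\top A\|\le C\zeta(K)F_A$. So \eqref{cheb} and Assumption \ref{a:zeta} give
\begin{equation}\label{gram}
\big\|(\EN[ww^\top]-\E[ww^\top])_\circ\,A\big\|
=O_p\big(\zeta(K)\|A\|/\sqrt N\big)=o_p\big(\|A\|/\sqrt K\big).
\end{equation}
With $A=b$ this is the second requirement in \eqref{close}. With $A=I$, and by symmetry, it gives the first requirement apart from the last diagonal entry. That entry is $0$ or $\EN h^2-\E h^2$, which is $o_p(1)$ by the law of large numbers. Thus \eqref{close} holds whenever $\widehat W-W=\EN[ww^\top]-\E[ww^\top]$.

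\begin{proof}[Proof of Theorem \ref{t1}]
Apply Lemma \ref{l2} to $\widehat W_0$, with $W=\operatorname{diag}(\E[uu^\top],1)$ and $w=(u^\top,0)^\top$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Apply Lemma \ref{l2} with $\widehat W=W=D$, so that $b^\top g=s_K$ and $b^\top B=V_K^{-1}$. The vector $s_K-s$ has mean zero, so $\sqrt N\,\EN[s_K-s]=o_p(1)$ by Lemma \ref{l1} and \eqref{cheb}. Since $V_K\to V_{eff}$ and $V_{eff}\,s=J^{-1}S$,
\begin{equation}\label{lin}
\sqrt N(\bar\beta-\beta_0)=-V_K\sqrt N\,\EN[s_K]+o_p(1)=-J^{-1}\sqrt N\,\EN[S]+o_p(1).
\end{equation}
The i.i.d.\ central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
By the mean value inequality and Theorem \ref{t1}, for nonrandom $A$ and with probability tending to one,
\[
\|(\widehat D-\EN[gg^\top])A\|\le C\,\EN[F_IF_A]\,\|\check\beta-\beta_0\|
=O_p\big(\|A\|\sqrt{K/N}\big)=o_p\big(\|A\|/\sqrt K\big).
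\]
Take $A=I$ and $A=b$, and combine this with the case $w=g$ above. We find that $\widehat W=\widehat D$ and $W=D$ satisfy \eqref{close}. By Lemma \ref{l2}, $\hat\beta$ has the same expansion \eqref{lin} as $\bar\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Either version of $\widehat B$ is the sample average, at $\hat\beta$, of a matrix function whose mean at $\beta_0$ is $B$. This function and its derivative are bounded by $CF_I$ near $\beta_0$. As in \eqref{rates}, Theorem \ref{t4} gives $\|\widehat B-B\|=O_p(\sqrt{K/N})$. We also know that $\|\widehat D-D\|=o_p(1)$, that $\|B\|=O(1)$ and that $D$ is well conditioned. Hence $\widehat V_K^{-1}-V_K^{-1}=o_p(1)$, and Theorem \ref{t3} allows us to invert.
\end{proof}

\subsection{Discussion on $u_K$ and the Rank Condition}\label{sec:u}

We first consider Assumption \ref{a:J}. If $J$ is singular, then by \eqref{blocks} some $t\ne0$ has $t^\top S_1=0$ almost surely. By \eqref{orth}, the upper left $K\times p$ block of $B$ annihilates $t$, so $V_K$ exists for no $K$. The statement of Theorem \ref{t2} therefore presupposes the rank condition.

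Theorem \ref{t1} fails without it. Take $\pi=1/2+\gamma^3$, $\Gamma=[-1/2,1/2]$, $\gamma_0=0$, and a basis whose span contains the constants. Lemma \ref{l2}, applied with $\gamma^3$ as the parameter, gives $\check\gamma^3=\EN T-1/2+o_p(N^{-1/2})$. So $\check\gamma$ converges only at the rate $N^{-1/6}$.

Next we show that Assumption \ref{a:zeta} cannot be replaced by $K^3/N\to0$ for an arbitrary basis.

\begin{proposition}
There are a model and a basis that satisfy Assumptions 2.1--2.2 and \ref{a:iid}--\ref{a:K}, and all the numbered assumptions of ALZ, for which $\hat\beta-\beta_0$ is not $O_p(N^{-1/2})$.
\end{proposition}

\begin{proof}
Let $X$ be uniform on $[0,1]$, and let $U=Y$ equal $X$ plus independent standard normal noise. Take $\pi\equiv\gamma$, $\gamma_0=1/3$, $\Gamma=[1/4,1/2]$ and $\Theta=[0,1]$. Let $K=\lfloor N^{1/4}\rfloor$, and work along the subsequence $N=K^4$. Split $[0,1]$ into $K$ equal intervals $P_k$, choose subintervals $L_k\subset P_k$ of length $K^{-4}$, and let the $k$th component of $u$ be
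\[
u_{kK}=K^{1/2}\,1_{P_k}+\delta K^2\,1_{L_k},\qquad \delta=K^{-1/8}.
\]
Then $\E[uu^\top]=(1+o(1))I$. The step function $\sum_kv_kK^{1/2}1_{P_k}$ has $L^2$ norm $\|v\|$ and lies at distance $\delta\|v\|$ from $v^\top u$. So Assumption \ref{a:basis} holds, and the other assumptions are immediate.

Both $\widehat W_0$ and $\widehat D$ are nonsingular with probability tending to one. The upper $K\times K$ block of each is diagonal, with entries $d_k$, say. Put $t_k=\EN[Tu_{kK}]$ and $z_k=\sqrt N\,\EN[\rho u_{kK}]$. Since $\lambda_{K+1}=0$, the first-order condition for an interior minimizer in either step reads
\begin{equation}\label{foc}
\sqrt N\,(1/\tilde\gamma-3)\sum_kt_k^2/d_k=\sum_kt_kz_k/d_k .
\end{equation}
Let $\eta=1$ in the first step and $\eta=\rho^2$ in the second, and put $d_k^*=\E\eta+\delta^2\sum_{X_i\in L_k}\eta_i\ge1$. Computing second moments gives
\[
\sum_kz_k^2=O_p(K),\quad
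\sum_k\Big(t_k-\frac1{3\sqrt K}\Big)^2=O_p(K^{-3}),\quad
\sum_k(d_k-d_k^*)^2=O_p(K^{-2}).
\]
In the second step the last bound uses $\check\gamma-\gamma_0=O_p(N^{-1/2})$, which is shown below. Also $K^{-1}\sum_k(d_k^*-\E\eta)=O_p(\delta^2)$. By the Cauchy--Schwarz inequality, \eqref{foc} becomes
\[
\sqrt N\,(1/\tilde\gamma-3)=\{3\E\eta+o_p(1)\}M+o_p(1),\qquad M=K^{-1/2}\sum_kz_k/d_k^* .
\]
Write $\E_X$ for expectation given $X_1,\dots,X_N$. The summands of $M$ are conditionally independent and $\E z_k^2\le C$, so $M=\E_XM+O_p(1)$.

In the first step $\E_XM=0$, so the solution $\tilde\gamma$ of \eqref{foc} is $\sqrt N$-consistent. Paired with $\theta=\EN[TY]/\tilde\gamma$, it is the unconstrained minimizer of the criterion, which is a strictly convex quadratic in $(1/\gamma,\theta)$. It therefore equals $\check\gamma$ with probability tending to one.

In the second step, let $n_k$ be the number of observations in $L_k$, and let $H_k=\sum_{X_i\in L_k}\rho_i$. Then
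\[
\E_XM=K^{-1/2}(\delta+K^{-3/2})\sum_k\E_X[H_k/d_k^*].
\]
Here $\rho\in\{1,-2\}$, so $\rho^2=2-\rho$ and $d_k^*=2+\delta^2(2n_k-H_k)$. Thus $1/d_k^*$ is increasing in the centered variable $H_k$, and every term of the sum is nonnegative. When $n_k=1$, the term equals
\[
\frac23\Big(\frac1{2+\delta^2}-\frac1{2+4\delta^2}\Big)\ge\frac{\delta^2}9 .
\]
The fraction of indices with $n_k=1$ has mean $(1-1/N)^{N-1}\ge1/e$, so it exceeds $1/4$ with probability at least $1/10$. On that event $\E_XM\ge\sqrt K\delta^3/36=K^{1/8}/36$. Hence $M$ is not $O_p(1)$. But a $\sqrt N$-consistent $\hat\beta$ would satisfy \eqref{foc} with probability tending to one, which would force $M=O_p(1)$.
\end{proof}

\subsection{Semiparametric Efficiency Bounds}\label{sec:bound}

By \eqref{blocks}, the diagonal blocks of \eqref{bound} are
\[
\Omega_1^{-1}\qquad\text{and}\qquad
\omega+q^\top\Omega_1^{-1}q=\Var(S_2-\kappa^\top S_1),\quad\kappa=\Omega_1^{-1}q .
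\]
These are the bounds for $\gamma_0$ and $\theta_0$ displayed in Section 8.3 of ALZ. Their Lemma 1, quoted from Morikawa and Kim (2016), prints the joint bound as $\Omega^{-1}$. This cannot be intended, since doubling $U$ would then divide the bound for $\theta_0$ by four. For completeness we confirm \eqref{bound} by the standard calculation.

Perturb the law of $Z$ by the density $1+t\phi(Z)$, with $\phi$ bounded and centered, and put $\gamma=\gamma_0+tv$. At $t=0$ the complete-data score is $\ell=\phi+\rho S_0^\top v$, and the derivative of $\beta$ is $\dot\beta=(v^\top,\E[U\phi])^\top$. A \emph{gradient} is a centered, square integrable function $\xi$ of the observed data with $\E[\xi\ell]=\dot\beta$ for all $\phi$ and $v$. The efficiency bound is the least variance of a gradient.

The identities in the proof of Lemma \ref{l1} give $\E[S\ell]=-J\dot\beta$, so $\xi^*=-J^{-1}S$ is a gradient. Let $\xi$ be another. Taking $v=0$ shows that $\E[\xi-\xi^*\mid Z]=0$. On $\{T=0\}$ the difference is a vector function $a(X)$, and the zero conditional mean forces $\xi-\xi^*=a\rho$. Taking $\phi=0$ gives $\E[a\rho^2S_0^\top]=0$. By \eqref{orth}, $\xi-\xi^*$ is then uncorrelated with $S$. Therefore
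\[
\Var(\xi)=V_{eff}+\Var(\xi-\xi^*),
\]
and the influence function in \eqref{main} is the efficient one.

\end{document}
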